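# NEAR-OPTIMAL QUANTIZATION TRANSFORMS NEED $\sqrt d$ BRANCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-adaptive transforms reduce the error of low-precision matrix multiplication. The optimal one, WUSH, can jump to an unrelated basis after a small change in the layer statistics, and these jumps disturb training. We ask how many continuous branches any rule for choosing the transform must have in order to stay near the optimum. We answer with sharp asymptotic constants. In dimension $d$, the best rule with $k$ branches loses a worst-case factor $(1+o(1))(1+d/k^2)$. If each branch uses a fixed rotation, the factor is $(1+o(1))(3+d/k^2)$ for every subexponential $k$. Going below $3$ takes exponentially many fixed rotations, and we determine the exponent.

## 1 INTRODUCTION

Quantized linear layers usually apply an invertible transform to both operands before rounding. Under a multiplicative noise model, the best transform is WUSH (Chen et al., 2026), which is computed from the second moments of the weights and activations. TWIST (Anonymous, 2027) recomputes it during training and reports a *basis shift*: successive transforms are almost as far apart as independent random rotations, although the moments change slowly. TWIST responds by freezing the transform. Its closest competitor, RoSTE (Wei et al., 2025), picks a rotation from a set of data-independent candidates.

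Both methods switch between bases, and it is unclear how much switching the problem requires. The optimal transform is far from unique, so a better implementation might vary continuously, or jump among only a few alternatives.

**Contribution.** We say that a rule has $k$ *branches* if its inputs can be split into $k$ sets, on each of which it is continuous. For every $k$, we find the asymptotically best error of such a rule relative to WUSH. We do the same for *frozen libraries*, which balance the two moments and then choose among $k$ fixed rotations.

**Results.** Let $d$ be the block size of the transform.

- *Basis shift is built into the problem.* Every exactly optimal rule has at least $d$ branches. Every continuous rule loses a factor $d$ in the worst case, as much as using no rotation.
- *Adaptive branches.* Staying within a factor $1+\varepsilon$ of WUSH takes $(1+o(1))\sqrt{d/\varepsilon}$ branches, and this many suffice.
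- *Small frozen libraries.* The same number of fixed rotations is necessary and sufficient for a factor $3+\varepsilon$. Independent random rotations are asymptotically optimal.
- *Large frozen libraries.* A factor $\alpha\in(1,3)$ takes $e^{dR+o(d)}$ fixed rotations. Here $R$ is the least relative entropy, with respect to the standard Gaussian, of a law with second moment $1$ and fourth moment at most $\alpha$.

## 2 RELATED WORK

**Transforms for quantization.** Chen et al. (2026) derived WUSH, and Anonymous (2027) proves its optimality in the form used here. Federici et al. (2026) compose a geometric-mean balancing factor with one Hadamard matrix. The same error functional appears as the dropout regularizer in Mianjy et al. (2018). These works optimize for given moments. We study the map from moments to transforms.

**Continuity and branching.** Chen & Li (2024) and Tam (2026) study local continuity and path lifting for matrices with prescribed spectrum and diagonal. Dym et al. (2024) rule out continuous canonicalization for several group actions. Counting branches goes back to the topological complexity of Smale (1987). We know of no earlier branch count for equalizing a diagonal.

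**Uncertainty relations.** A frozen library is a family of bases in which no positive semidefinite matrix has an uneven diagonal throughout. The closest guarantee we know for this objective is that of Wu et al. (2009): $k$ mutually unbiased bases, when they exist, give a factor $1+(d-1)/k$. That bound controls the average over the library, which can always be forced up to $d/k$. It therefore needs order $d$ bases for a constant factor, where we need order $\sqrt d$.

For random bases, Fawzi et al. (2013) control total variation and Adamczak et al. (2016) control Shannon entropy. Neither quantity bounds the second moment that matters here. Our Lemma A.2 follows the submatrix method of the latter paper. The rate $R$ is the familiar large-deviation rate for one point on a sphere (see Kim & Ramanan, 2018). We show that it also governs matrices of every rank.

## 3 METHODOLOGY

### 3.1 Background on the WUSH Transform

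Let $M=(M_W,M_X)$ be the positive definite $d\times d$ second moments of the weights and activations, with $d\ge2$. Under multiplicative quantization noise, the output error of an invertible transform $T$ is proportional to

$$\phi(T;M)=\sum_{i=1}^d (TM_WT^\top)_{ii}\,(T^{-\top}M_XT^{-1})_{ii}.$$

Let $\Omega(M)=(M_W^{-1}\#M_X)^{1/2}$, where $\#$ is the matrix geometric mean. This symmetric factor is continuous in $M$, and it balances the moments: $\Omega M_W\Omega=\Omega^{-1}M_X\Omega^{-1}$. The minimum of $\phi$ is

$$\phi^\star(M)=\tfrac1d\big(\operatorname{tr}\Omega M_W\Omega\big)^2,$$

and WUSH attains it with a transform $Q\Omega$, where $Q$ is orthogonal (Anonymous, 2027, Theorem E.3 and Remark E.5).

Write $\mathcal D$ for the positive semidefinite matrices of trace one, and $S(M)\in\mathcal D$ for $\Omega M_W\Omega$ divided by its trace. For every orthogonal $Q$,

$$\frac{\phi(Q\Omega;M)}{\phi^\star(M)}=r\big(QS(M)Q^\top\big),\qquad r(A):=d\sum_iA_{ii}^2. \tag{1}$$

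On $\mathcal D$ we have $1\le r\le d$, with $r=1$ exactly when the diagonal is constant. Every symmetric matrix can be rotated to have constant diagonal (ibid., Remark E.4).

### 3.2 Our Approach: Counting Branches

A *rule* is a map $M\mapsto T(M)$. Its *ratio* is $\sup_M\phi(T(M);M)/\phi^\star(M)$. We consider two classes.

1. **Rules with $k$ branches.** The set of all $M$ is partitioned into $k$ arbitrary pieces, and the restriction of $T$ to each piece is continuous. The values of $T$ can be any invertible matrices. Let $\alpha_{\rm ad}(d,k)$ be the infimum of the ratio over this class.
2. **Frozen libraries of size $k$.** Orthogonal matrices $Q_1,\dots,Q_k$ are fixed in advance, and the rule returns the best $Q_j\Omega(M)$. Only the rotations are frozen. Since $S(M)=S$ when $M_W=M_X=S\in\mathcal D$, continuity gives the best ratio as
$$\alpha_{\rm fr}(d,k)=\inf_{Q_1,\dots,Q_k}\ \max_{S\in\mathcal D}\ \min_j\ r(Q_jSQ_j^\top).$$

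A frozen library has $k$ branches, so $\alpha_{\rm ad}\le\alpha_{\rm fr}\le d$.

### 3.3 Theoretical Guarantees

Both theorems are proved in Appendix A.

**Theorem 1 (Adaptive branches).** *For $1\le k\le d$,*

$$\alpha_{\rm ad}(d,k)\ge1+\frac{(d/k-1)^2}{d-1}. \tag{2}$$

*As $d\to\infty$, uniformly over $k\ge1$,*

$$\boxed{\alpha_{\rm ad}(d,k)=(1+o(1))\Big(1+\frac d{k^2}\Big).}$$

Let $\gamma_n$ be the standard Gaussian law on $\mathbb R^n$, and let $D$ denote relative entropy. For $R\ge0$, define

$$\kappa(R):=\inf\big\{\mathbb EX^4:\ \mathbb EX^2=1,\ D(X\|\gamma_1)\le R\big\}.$$

This function decreases continuously from $\kappa(0)=3$ to $1$, and $\frac14e^{-2R}\le\kappa(R)-1\le4e^{-2R}$ (Lemma A.6).

**Theorem 2 (Frozen libraries).** *As $d\to\infty$, uniformly over $k\ge1$,*

$$\boxed{\alpha_{\rm fr}(d,k)=(1+o(1))\Big(\kappa\Big(\frac{\log k}d\Big)+\frac d{k^2}\Big).}$$

*Independent Haar rotations attain this value with probability tending to one.*

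**What the bounds say.** The term $d/k^2$ is the cost of an outlier. The moments can place a $1/k$ share of their energy on one coordinate of each branch, and adapting the branches to the data cannot prevent this. The other term is the cost of the remaining coordinates. After a fixed rotation they can look Gaussian, which gives the fourth moment $3$. Small continuous corrections flatten them and bring this term down to $1$.

Inequality (2) applies at practical sizes. At TWIST's block size $d=128$, four branches lose a factor above $8.5$, and coming within $10\%$ of WUSH takes at least $29$ branches.

The ratios also describe training. For linear regression with weight-only quantization and a fixed transform, the asymptotic excess loss of straight-through SGD is proportional to $\phi$ at the regression target (Anonymous, 2027, Section E.6). For transforms chosen from the target's moments, our ratios are thus ratios of loss floors.

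## 4 CONCLUSION

We determined how much branching a near-optimal quantization transform needs, and how much is lost by fixing its rotations in advance. The results concern worst-case moments under the multiplicative noise model. The upper bounds are asymptotic and do not certify a value at $d=128$. The lower bounds concern functions of the current moments, and do not cover rules that also remember earlier transforms. We leave open whether randomized Hadamard matrices can replace Haar rotations in libraries of size about $\sqrt d$.

## A THEORETICAL ANALYSIS

To obtain uniformity in $k$, we let $k=k(d)$ be an arbitrary sequence. Limits are taken as $d\to\infty$, with auxiliary parameters such as $m$, $L$ and $\varepsilon$ fixed. The letters $c,C$ denote positive absolute constants.

We use concentration of Haar measure (Meckes, 2019, Theorem 5.17). Let $Q_1,\dots,Q_k$ be independent Haar matrices in $SO(d)$, $d\ge3$, and let $F$ be $1$-Lipschitz for the metric $(\sum_j\|Q_j-Q_j'\|_F^2)^{1/2}$. Then

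$$\Pr(F\ge\mathbb EF+t)\le e^{-cdt^2}. \tag{3}$$

### A.1 Lower bound for rules with $k$ branches

We use a fixed point to find moments that align with the transform chosen for them.

**Proposition A.1.** *Inequality (2) holds.*

*Proof.* The case $k=d$ is trivial, so let $k<d$. Fix $\varepsilon>0$ with $p:=(1-\varepsilon)/k\ge1/d$. Run the rule on pairs $(S,S)$, where $S$ lies in the compact convex set $\mathcal D_\varepsilon=(1-\varepsilon)\mathcal D+\varepsilon I/d$. For these pairs, $\phi^\star=1/d$.

*One direction per transform.* Let $t_i$ be the rows of $T$ and $u_i$ the columns of $T^{-1}$. Put $c_i=\|S^{1/2}t_i\|\,\|S^{1/2}u_i\|$. Then

$$\phi=\sum_ic_i^2,\qquad \sum_ic_i\ge\operatorname{tr}(TST^{-1})=1.$$

Since $\langle t_1,u_1\rangle=1$, the unit vector $v$ bisecting $t_1$ and $u_1$ is well defined and continuous in $T$. It satisfies

$$\langle t_1,v\rangle\langle u_1,v\rangle=\tfrac12\big(\|t_1\|\|u_1\|+1\big)\ge1.$$

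Set $P(S)=vv^\top$. If $S\succeq pP(S)$, then $c_1\ge p$. The function $x^2+(1-x)_+^2/(d-1)$ increases for $x\ge1/d$, so in that case

$$d\phi\ge d\Big(p^2+\frac{(1-p)^2}{d-1}\Big)=1+\frac{(dp-1)^2}{d-1}.$$

It suffices to find such an $S$ and let $\varepsilon\to0$.

*The fixed point.* Put $\delta=\varepsilon/(2d)$. For each $S\in\mathcal D_\varepsilon$, choose a radius $\varrho\le\delta$ such that $\|P(S')-P(S)\|_F\le\delta$ whenever $S'$ is in the same piece and $\|S'-S\|_F<2\varrho$. Cover $\mathcal D_\varepsilon$ by finitely many of the open balls, with centers $S_a$ and radii $\varrho_a$. Let $(\chi_a)$ be a subordinate partition of unity. Brouwer's theorem gives $S\in\mathcal D_\varepsilon$ with

$$S=(1-\varepsilon)\sum_a\chi_a(S)P(S_a)+\varepsilon I/d.$$

The centers in some piece carry total weight at least $1/k$. Among those of positive weight, let $S_b$ have the largest radius. The others lie within $2\varrho_b$ of it, so they satisfy $P(S_a)\succeq P(S_b)-\delta I$. Therefore

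$$S_b\succeq S-\delta I\succeq pP(S_b)+(\varepsilon/d-2\delta)I=pP(S_b).\qquad\square$$

### A.2 Random libraries

In this section $Q_1,\dots,Q_k$ are independent Haar matrices in $SO(d)$. We first show that the outliers in all $k$ bases share a single unit of energy.

**Lemma A.2 (Outliers).** *With probability $1-o(1)$, every $S\in\mathcal D$ and every nonempty $J\subseteq[k]\times[d]$ satisfy*

$$\sum_{(j,i)\in J}(Q_jSQ_j^\top)_{ii}\le1+C(\sqrt u+u),\qquad u=\frac{|J|}d\log\frac{ekd}{|J|}.$$

*Proof.* For a unit vector $y=(y_1,\dots,y_k)\in\mathbb R^{kd}$, the function $F_y=\|\sum_jQ_j^\top y_j\|$ is $1$-Lipschitz, and $\mathbb EF_y^2=1$. By (3), its variance is $O(1/d)$, so $\mathbb EF_y=1-O(1/d)$ and $\Pr(|F_y-1|>t)\le Ce^{-cdt^2}$.

Take a $1/4$-net of the unit sphere of $\mathbb R^J$ for every $J$ of size $n$. These nets have at most $(9ekd/n)^n$ points in total. Let $t$ be a large constant multiple of $\sqrt u$. Then $|F_y-1|\le t$ at all these points, except with probability $C(ekd/n)^{-n}$. These probabilities sum over $n$ to $o(1)$.

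On the good event, the Gram matrix of the rows indexed by $J$ is within $2(2t+t^2)$ of the identity in operator norm. Its norm bounds the sum in the statement. $\square$

Next we treat the remaining coordinates. Fix $m$, and split $[d]$ into blocks $B$ of size $m$, with at most one shorter block. For a finite probability vector $\lambda$, let

$$Z_\lambda=\sum_l\lambda_lg_lg_l^\top,\qquad g_l\sim\gamma_m\text{ independent}.$$

For a function $f$ on positive semidefinite $m\times m$ matrices, put $\beta(f)=\sup_\lambda\mathbb Ef(Z_\lambda)/m$.

**Lemma A.3 (Bulk).** *Let $f\ge0$ be continuous with compact support, and let $F(A)=\frac1d\sum_Bf(dA_{BB})$, summed over full blocks. Fix $\varepsilon>0$ and suppose $k\to\infty$. With probability $1-o(1)$, every $S\in\mathcal D$ satisfies $F(Q_jSQ_j^\top)\le\beta(f)+\varepsilon$ for all but $\varepsilon k$ indices $j$.*

*Proof.* By uniform approximation, assume that $f$ is $\ell$-Lipschitz for the entrywise $\ell_1$ norm. Fix $n$ with $\ell m\sqrt{3/n}\le\varepsilon^2/4$.

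*Rank at most $n$.* Write $S=VV^\top$, with $V\in\mathbb R^{d\times n}$ and $\|V\|_F=1$. By Cauchy–Schwarz, $V\mapsto F(VV^\top)$ is $2m\ell$-Lipschitz on this sphere.

The $m\times n$ corner of $\sqrt d\,Q_j$ converges in law to a standard Gaussian matrix. Hence $\mathbb EF(Q_jSQ_j^\top)\le\beta(f)+o(1)$, uniformly in $V$. By (3), a given index exceeds $\beta(f)+\varepsilon/4$ with probability at most $e^{-c'd}$, where $c'>0$ does not depend on $d$ or $V$.

The probability that more than $\varepsilon k/2$ indices do so is at most $2^ke^{-c'd\varepsilon k/2}$. Since $k\to\infty$, this permits a union bound over an $\varepsilon/(8m\ell)$-net of the sphere, which has $e^{O(d)}$ points. The claim follows for rank at most $n$, with $\varepsilon/2$ in place of $\varepsilon$.

*General rank.* Fix such a library. We use Maurey's sampling method (Pisier, 1981). Diagonalize $S=\sum_l\lambda_lv_lv_l^\top$, and let $x=\sum_l\pm\sqrt{\lambda_l}\,v_l$ with independent signs. Let $S'\in\mathcal D$ be the average of $n$ independent copies of $xx^\top$.

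Since $\mathbb E\langle q,x\rangle^4\le3(q^\top Sq)^2$, all vectors $q,q'$ satisfy

$$\mathbb E|q^\top(S'-S)q'|\le\sqrt{3/n}\,\sqrt{(q^\top Sq)(q'^\top Sq')}.$$

Summing over pairs of rows in the same block gives, for each $j$,

$$\mathbb E\big|F(Q_jS'Q_j^\top)-F(Q_jSQ_j^\top)\big|\le\ell m\sqrt{3/n}\le\varepsilon^2/4.$$

For some realization of $S'$, the difference therefore exceeds $\varepsilon/2$ for at most $\varepsilon k/2$ indices. Apply the first part to $S'$. $\square$

We now allow a correction inside each block. Let $U$ be a continuous map from positive semidefinite $m\times m$ matrices to $SO(m)$, and put

$$\psi(A)=\sum_i\big(U(A)AU(A)^\top\big)_{ii}^2\le(\operatorname{tr}A)^2.$$

Let $A_{jB}=d\,(Q_jS(M)Q_j^\top)_{BB}$, and define

$$T_j(M)=\Big(\bigoplus_BU(A_{jB})\Big)Q_j\,\Omega(M), \tag{4}$$

using the identity on the short block. Each $T_j$ is continuous. Returning the first one that minimizes $\phi$ is a rule with $k$ branches.

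**Proposition A.4.** *With probability $1-o(1)$, this rule has ratio at most $(1+o(1))(\beta(\psi)+d/k^2)$.*

*Proof.* We have $\beta(\psi)\ge1$, so we may assume $k\le d$ by discarding rotations. By (1), the ratio of $T_j$ at $M$ is $\frac1d\sum_B\psi(A_{jB})$. Put $y_{jB}=\operatorname{tr}A_{jB}$, so that $\sum_By_{jB}=d$.

Let $N(t)$ count the coordinates, over all $j$, that lie in blocks with $y_{jB}>t$. If $N(t)>0$, Lemma A.2 gives

$$\frac{tN(t)}m\le C\Big(d+N(t)\log\frac{ekd}{N(t)}\Big).$$

One of the two terms on the right is at least half of the left side. With $C_m=2Cm$, this yields

$$N(t)\le C_md/t+ekd\,e^{-t/C_m}. \tag{5}$$

*Large blocks.* Set $L_1=\log^2d$ and $h_j=\frac1d\sum_{B:\,y_{jB}>L_1}y_{jB}$. By (5), $N(L_1)=O(d/\log^2d)$. Lemma A.2, now with $u=O(1/\log d)$, gives

$$\sum_jh_j\le1+o(1).$$

These blocks contribute at most $dh_j^2$ to the ratio of $T_j$. All other blocks together contribute at most $L_1$. If $k\le d^{1/4}$, then $L_1=o(d/k^2)$, and the index with the smallest $h_j$ proves the claim. Assume from now on that $k>d^{1/4}$.

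*Intermediate blocks.* Fix $\varepsilon\in(0,1/2)$. Averaged over $j$, the blocks with $L<y_{jB}\le L_1$ contribute at most

$$\frac1{kd}\Big(L^2N(L)+\int_L^{L_1}2tN(t)\,dt\Big)\le\frac{2C_mL_1}k+eL^2e^{-L/C_m}+2e\int_L^\infty te^{-t/C_m}dt.$$

For a large fixed $L$, this is eventually below $\varepsilon^2$. These blocks then contribute at most $\varepsilon$ for all but $\varepsilon k$ indices.

*Small blocks.* Let $f$ be $\psi$ times a continuous cutoff with values in $[0,1]$, equal to $1$ for trace at most $L$ and to $0$ for trace at least $L+1$. By Lemma A.3, full blocks with $y_{jB}\le L$ contribute at most $\beta(\psi)+\varepsilon$ for all but $\varepsilon k$ indices. A small short block adds at most $L^2/d$.

At least $(1-2\varepsilon)k$ indices pass both tests, and one of them has $h_j\le(1+o(1))/((1-2\varepsilon)k)$. Add the three contributions for this index and let $\varepsilon\to0$. $\square$

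For $m=1$, the rule is a frozen library, and $\beta(\psi)=\sup_\lambda(1+2\|\lambda\|_2^2)=3$. Thus

$$\alpha_{\rm fr}(d,k)\le(1+o(1))(3+d/k^2). \tag{6}$$

### A.3 Construction of optimal adaptive branches

By Proposition A.1, a continuous correction cannot equalize every block. It can nearly equalize most blocks, for every $\lambda$ at once.

**Lemma A.5.** *For every $m$ and $\varepsilon>0$, some continuous $U$ has $\beta(\psi)\le1+2/m+\varepsilon$.*

*Proof.* Using the entries on and above the diagonal as coordinates, tile the symmetric matrices by a grid of cubes of side $h$, one of them centered at $I$. For each cube, choose a skew-symmetric $K$ such that $e^K$ rotates its center to constant diagonal. On that cube, set

$$U(A)=e^{\chi(A)K},\qquad\chi(A)=\min\{1,\operatorname{dist}_\infty(A,\text{walls})/\delta\}.$$

This map equals $I$ on the walls, so it is continuous. Where $\chi=1$, the rotated diagonal is within Euclidean distance $mh$ of a constant vector. Hence

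$$\psi(A)\le(\operatorname{tr}A)^2/m+m^2h^2+(\operatorname{tr}A)^2\,\mathbf 1\{\chi(A)<1\}.$$

We have $\mathbb E(\operatorname{tr}Z_\lambda)^2\le m^2+2m$, and $\mathbb E(\operatorname{tr}Z_\lambda)^4$ is bounded uniformly in $\lambda$ by convexity. Fix $h$ with $mh^2\le\varepsilon/2$. By Cauchy–Schwarz, it remains to show that $\sup_\lambda\Pr(\chi(Z_\lambda)<1)\to0$ as $\delta\to0$.

Let $\lambda_1$ be the largest weight. An entry $(Z_\lambda-I)_{ab}$ has mean zero and variance at most $2\lambda_1$. We bound the probability that it lies within $\delta<h/4$ of $h(\mathbb Z+\frac12)$. Fix $\eta>0$.

If $\lambda_1\le\eta$, Chebyshev's inequality gives the bound $32\eta/h^2$.

Suppose $\lambda_1>\eta$. Outside an event of probability $2\eta$, the entry has magnitude at most $\eta^{-1/2}$, so only finitely many walls matter. Condition on all $g_l$ with $l\ne1$. Each wall then has probability at most $\sup_s\Pr(|g_{1a}g_{1b}-s|\le\delta/\eta)$. This tends to zero with $\delta$, because $g_{1a}g_{1b}$ has no atoms.

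Let $\delta\to0$, and then $\eta\to0$. $\square$

**Proof of Theorem 1.** For the upper bound, combine Proposition A.4 with Lemma A.5, then let $m\to\infty$ and $\varepsilon\to0$. For $k\le d$, inequality (2) gives

$$\alpha_{\rm ad}\ge1+\frac d{k^2}-\frac2k\ge(1-d^{-1/2})\Big(1+\frac d{k^2}\Big).$$

For $k>d$, use $\alpha_{\rm ad}\ge1$. $\square$

### A.4 Lower bounds for frozen libraries

**Lemma A.6.** *The function $\kappa$ is continuous and strictly decreasing, with $\kappa(0)=3$ and $\frac14e^{-2R}\le\kappa(R)-1\le4e^{-2R}$.*

*Proof.* Mixing laws shows that $\kappa$ is convex, so it is continuous on $(0,\infty)$. It is nonincreasing, and Pinsker's inequality with truncation of $X^4$ gives continuity at $0$.

If $\mathbb EX^2=1$, then $D(X\|\gamma_1)=\frac12\log(2\pi e)-\mathsf h(X)$, where $\mathsf h$ is differential entropy. Also $\mathbb E(|X|-1)^2\le\mathbb E(X^2-1)^2=\mathbb EX^4-1$. The lower bound follows from

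$$\mathsf h(X)\le\log2+\mathsf h(|X|)\le\log2+\tfrac12\log\big(2\pi e(\mathbb EX^4-1)\big).$$

For the upper bound, take $X=\pm\sqrt{1-s^2}+sg$, with a random sign, an independent $g\sim\gamma_1$, and $s=e^{-R}$. Then $\mathsf h(X)\ge\mathsf h(sg)$ and $\mathbb EX^4=1+4s^2-2s^4$. Finally, a convex nonincreasing function that never reaches its limit is strictly decreasing. $\square$

**Proposition A.7.** *For all $d$ and $k$, $\ \alpha_{\rm fr}(d,k)\ge\frac d{d+2}\,\kappa\big(\frac{\log k}d\big)$.*

*Proof.* We use the conditioning argument of Csiszár (1984). If a library has ratio $\alpha$, then $k$ rotated copies of $E=\{x:\|x\|_2=1,\ d\|x\|_4^4\le\alpha\}$ cover the sphere. So $E$ has measure at least $1/k$.

Condition $g\sim\gamma_d$ on $g/\|g\|\in E$. The resulting law has relative entropy at most $\log k$, and its coordinates have a common law $X$. Superadditivity with respect to a product measure gives $D(X\|\gamma_1)\le(\log k)/d$.

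The radius $\|g\|$ keeps its law and remains independent of the direction. Hence $\mathbb EX^2=1$ and $\mathbb EX^4\le\alpha\,\mathbb E\|g\|^4/d^2=\alpha(d+2)/d$. $\square$

When $k$ is of order $\sqrt d$, the two costs are comparable. We show that they add, whatever the library.

**Proposition A.8.** *If $k/\sqrt d$ has a finite positive limit, then $\alpha_{\rm fr}(d,k)\ge3+d/k^2-o(1)$.*

*Proof.* Fix a library. Independently for each $l$, let $\zeta_l$ be a uniformly random row of $Q_l$ with a random sign, so that $\mathbb E\zeta_l\zeta_l^\top=I/d$. Put $x=k^{-1/2}\sum_l\zeta_l$. Then $\mathbb E(\|x\|^2-1)^2\le2/d$. All estimates below are uniform over the library and the index $j$.

*The outlier.* Write

$$Q_jx=z\pm k^{-1/2}e_{i_0},\qquad z=k^{-1/2}\sum_{l\ne j}Q_j\zeta_l,$$

where $i_0$ is uniform and independent of $z$. Since $\mathbb Ez_{i_0}^2\le1/d=o(1/k)$, we have, in probability,

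$$d\|Q_jx\|_4^4=d\|z\|_4^4+d/k^2+o(1). \tag{7}$$

*The bulk concentrates.* Let $b$ be the odd function with $b'(t)=3\min(t^2,L^2)$, and put $f(t)=tb(t)$. Then

$$t^2\min(t^2,L^2)\le f(t)\le t^4,$$

and $f'$ is $12L^2$-Lipschitz. Let $F(z)=\frac1d\sum_if(\sqrt d\,z_i)\le d\|z\|_4^4$. Its gradient is $12L^2$-Lipschitz and vanishes at $0$.

Let $z^{(l)}$ be $z$ without its $l$-th term. Then

$$F(z)-F(z^{(l)})=k^{-1/2}\langle\nabla F(z^{(l)}),Q_j\zeta_l\rangle+O(L^2/k).$$

By independence, the inner product has second moment $O(L^4/d)$. The Efron–Stein inequality gives $\operatorname{Var}F(z)=O(L^4/d+L^4/k)=o(1)$.

*Its mean is at least about $3$.* Each $Y=\sqrt d\,z_i$ is a sum of $k-1$ independent symmetric variables $X_l$ of variance $1/k$. Put $Y_l=Y-X_l$, and let $\theta$ be an independent uniform variable on $[-1,1]$. Symmetry gives the zero-bias identity (Goldstein & Reinert, 1997)

$$\mathbb Ef(Y)=\sum_l\mathbb E\big[X_l^2\,b'(Y_l+\theta X_l)\big].$$

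For all $y$ and $a$, we have $\frac12(b'(y+a)+b'(y-a))\ge3\min(y^2,L^2/2)$. Also $\min(y^2,L^2/2)\ge y^2-2f(y)/L^2$. Using $\mathbb E|X_l|\le k^{-1/2}$ to replace $Y_l$ by $Y$, we obtain

$$\mathbb Ef(Y)\ge3\,\mathbb E\min(Y^2,L^2/2)-o(1)\ge3-\frac6{L^2}\mathbb Ef(Y)-o(1).$$

Thus $\mathbb EF(z)\ge3/(1+6/L^2)-o(1)$.

*All indices at once.* Fix $\varepsilon\in(0,1)$ and take $L$ large. Let $\hat x=x/\|x\|$. By (7) and Chebyshev's inequality, each index satisfies

$$d\|Q_j\hat x\|_4^4\ge3+d/k^2-\varepsilon$$

with probability $1-o(1)$. Choose a realization whose set $J$ of failing indices has size $o(k)$. If $J$ is empty, take $S=\hat x\hat x^\top$. Otherwise, let $q_j$ be the first row of $Q_j$, and take

$$S=(1-\varepsilon)\hat x\hat x^\top+\frac\varepsilon{|J|}\sum_{j\in J}q_jq_j^\top.$$

For $j\in J$, we have $r(Q_jSQ_j^\top)\ge d\varepsilon^2/|J|^2\to\infty$. For the other indices, it is at least $(1-\varepsilon)^2(3+d/k^2-\varepsilon)$. Let $\varepsilon\to0$. $\square$

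### A.5 Construction of large frozen libraries

Proposition A.7 uses only matrices of rank one. To match it, we show that no other spectrum is harder. The tool is the S-inequality of Latała & Oleszkiewicz (1999): if a closed symmetric convex set $E$ and a symmetric slab $P$ satisfy $\gamma_n(E)=\gamma_n(P)$, then $\gamma_n(tE)\ge\gamma_n(tP)$ for all $t\ge1$.

**Lemma A.9 (Rank one is hardest).** *Suppose $\mathbb EX^2=1$, $\mathbb EX^4<\infty$ and $D(X\|\gamma_1)\le R$. For every probability vector $\lambda\in\mathbb R^n$, there is a random vector $\xi\in\mathbb R^n$ with*

$$\mathbb E\xi\xi^\top=I,\qquad D(\xi\|\gamma_n)\le R,\qquad\mathbb E\Big(\sum_l\lambda_l\xi_l^2\Big)^2\le\mathbb EX^4.$$

*Proof.* Symmetrizing $X$ does not increase relative entropy, so assume that $X$ is symmetric. Let $F_0$ be the distribution function of $\chi_1^2$. The density of $X$ with respect to $\gamma_1$ has the form $w(F_0(x^2))$, where $w$ is a probability density on $[0,1]$ with $\int w\log w\le R$.

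*Transferring the density.* For a probability vector $a\in\mathbb R^n$, put $Y_a(x)=\sum_la_lx_l^2$. Let $F_a$ be its distribution function under $\gamma_n$, and define

$$d\nu_a=w(F_a(Y_a))\,d\gamma_n.$$

Under $\gamma_n$, the variable $F_a(Y_a)$ is uniform. Hence $\nu_a$ is a probability law with $D(\nu_a\|\gamma_n)\le R$. Under $\nu_a$, the variable $Y_a$ has the law of $\Phi(X^2)$, where $\Phi=F_a^{-1}\circ F_0$ is continuous and increasing.

Applied to the sets $\{Y_a\le y\}$, the S-inequality gives $\Phi(ts)\le t\Phi(s)$ for $t\ge1$. Thus $\Phi(s)/s$ is nonincreasing.

Put $\tilde\Phi=\Phi/\mathbb E\Phi(X^2)$. Since $\mathbb E\tilde\Phi(X^2)=\mathbb EX^2$, there is $s_0>0$ with $\tilde\Phi(s_0)=s_0$. The two monotonicity properties imply

$$(\tilde\Phi(s)-s)(\tilde\Phi(s)+s-2s_0)\le0\qquad(s>0).$$

Substituting $s=X^2$ and taking expectations gives

$$\mathbb E_{\nu_a}Y_a^2\le(\mathbb E_{\nu_a}Y_a)^2\,\mathbb EX^4. \tag{8}$$

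*Whitening.* By sign symmetry, $\nu_a$ is centered and has diagonal covariance $\Sigma$, with entries $\sigma_l^2(a)>0$. For $x\sim\nu_a$, put $\xi_l=x_l/\sigma_l(a)$. Then $\mathbb E\xi\xi^\top=I$, and

$$D(\xi\|\gamma_n)=D(\nu_a\|\gamma_n)-D(N(0,\Sigma)\|\gamma_n)\le R.$$

By (8), this proves the lemma for the weights

$$\lambda_l(a)=\frac{a_l\sigma_l^2(a)}{\sum_ia_i\sigma_i^2(a)}.$$

*Every $\lambda$ occurs.* Each $\sigma_l^2(a)=\mathbb E_{\gamma_n}[x_l^2\,w(F_a(Y_a))]$ is finite and continuous on the closed simplex. For bounded continuous $w$, this follows from dominated convergence. Such functions are dense in $L\log L[0,1]$, and $x_l^2$ is subexponential. The Orlicz–Hölder inequality therefore makes the general $\sigma_l^2$ a uniform limit of continuous functions.

So $a\mapsto\lambda(a)$ is continuous, and it maps every face of the simplex into itself. On the boundary it is homotopic to the identity by linear interpolation. Hence it is onto. $\square$

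**Proposition A.10.** *If $\liminf(\log k)/d>R\ge0$, then with probability $1-o(1)$ a Haar library has ratio at most $\kappa(R)+o(1)$.*

*Proof.* Fix $\alpha>\kappa(R)$, an integer $n$, and $\varepsilon>0$. Let $Q$ be Haar, and let $V$ be its first $n$ columns.

*Fixed spectrum.* Let $\lambda\in\mathbb R^n$ be a probability vector with positive entries, and put $\Lambda=\operatorname{diag}\lambda$. We can write $V=G(G^\top G)^{-1/2}$, where $G$ has independent rows of law $\gamma_n$. Let $\mathcal E$ be the event $r(V\Lambda V^\top)\le\alpha$.

Suppose instead that the rows of $G$ are independent copies of the vector $\xi$ from Lemma A.9, for a feasible $X$ with $\mathbb EX^4<\alpha$. By the law of large numbers, $G^\top G/d\to I$ and $r(V\Lambda V^\top)\to\mathbb E(\xi^\top\Lambda\xi)^2<\alpha$. So $\mathcal E$ has probability $p_d\to1$ under this law.

Its relative entropy with respect to the Gaussian law is at most $dR$. Data processing gives $p_d\log(1/\Pr(\mathcal E))\le dR+\log2$, and therefore

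$$\Pr(\mathcal E)\ge e^{-dR-o(d)}.$$

By compactness, there is a finite set of positive probability vectors $\lambda'$ such that every probability vector in $\mathbb R^n$ is entrywise at most some $(1+\varepsilon)\lambda'$. The same probability bound thus holds uniformly in $\lambda$, with $(1+\varepsilon)^2\alpha$ in place of $\alpha$.

*General spectrum.* By invariance, take $S=\operatorname{diag}(s_1,\dots,s_d)\in\mathcal D$ with decreasing entries. Put $\tau=\sum_{l>n}s_l$, and note that $\sum_{l>n}s_l^2\le1/n$.

Given $V$, the last $d-n$ entries of each row of $Q$ form a vector of length at most $1$ with uniform direction. Hence $\sum_{l>n}s_lQ_{il}^2$ has conditional mean at most $\tau/(d-n)$ and conditional variance at most $2/(n(d-n)^2)$.

Apply the first step to $(s_1,\dots,s_n)/(1-\tau)$. Given its event, Markov's inequality and the triangle inequality for $\sqrt r$ show that, with probability at least $1/2$,

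$$\sqrt{r(QSQ^\top)}\le(1-\tau)(1+\varepsilon)\sqrt\alpha+\frac d{d-n}\Big(\tau+\frac2{\sqrt n}\Big)\le(1+\varepsilon)\sqrt\alpha+\frac2{\sqrt n}+o(1). \tag{9}$$

So (9) holds with probability at least $e^{-dR-o(d)}$, uniformly in $S$.

*Covering.* For fixed $S$, all $k$ rotations fail (9) with probability at most $\exp(-e^{c'd})$, for some $c'>0$. Take a union bound over a $(1/d)$-net of $\mathcal D$ in Frobenius norm, which has at most $(3d)^{d^2}$ points. Since $\sqrt r$ is $\sqrt d$-Lipschitz, passing from the net to $\mathcal D$ costs $o(1)$. Finally let $\varepsilon\to0$, $n\to\infty$ and $\alpha\downarrow\kappa(R)$. $\square$

**Proof of Theorem 2.** It suffices to treat subsequences on which $k/\sqrt d$ and $(\log k)/d$ converge in $[0,\infty]$. We use the continuity and the limits of $\kappa$ from Lemma A.6.

For the upper bound, apply (6) if $(\log k)/d\to0$. Otherwise apply Proposition A.10, letting $R$ increase to the limit of $(\log k)/d$.

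For the lower bound there are three cases. If $k/\sqrt d\to0$, the term $d/k^2$ dominates, and Theorem 1 applies. If $k/\sqrt d\to\infty$, that term vanishes, and Proposition A.7 applies. In the remaining case $\kappa((\log k)/d)\to3$, and Proposition A.8 applies. $\square$
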